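# Shape and Generic Mixture Identifiability of the Binary Ordinal Search Model for Any Number of Categories

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Binary Ordinal Search (BOS) distribution describes an ordinal variable with $m$ categories through a position and a precision. Biernacki and Jacques verified its shape and identifiability by computer for $m\le 8$, conjectured them for all $m$, and left the identifiability of mixtures open. We prove the whole conjecture and then treat mixtures. For $d$ conditionally independent variables, we determine, up to factors depending only on $d$, the largest number of clusters that is generically identifiable for every choice of positions. It has order $m_1\cdots m_d$, where $m_h$ is the number of categories of variable $h$. For a single variable, $m/20-O(\log m)$ clusters are generically identifiable, and more than $m/2$ are not. The main step is a 5-adic proof that the BOS distributions sharing any one position span a space of dimension at least $m/10-O(\log m)$.

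**Keywords.** Ordinal data, binary search, unimodality, latent class model, generic identifiability.

## 1 Introduction

In model-based clustering, each group is interpreted through the parameters of a mixture component. This makes sense only if the distribution of the data determines those parameters. For categorical data the requirement is restrictive: a mixture of unconstrained distributions on a single variable is never identifiable.

For ordinal data, Biernacki and Jacques [2] proposed components generated by a binary search with unreliable comparisons. Their BOS distribution has since been used for co-clustering [9] and implemented in the package ordinalClust [11]. Its interpretation rests on Propositions A.1–A.7 of [2], which give its limiting cases, its unimodality, the effect of the precision, and the identifiability of one component. The proofs are symbolic computations for $m\le8$. The general case is conjectured there, with unpublished proofs announced for the three easiest statements. The identifiability of mixtures is left open in [2, Section 3.1]. We know of no published solution to either problem.

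Two general approaches to mixture identifiability are available. The first, due to Allman, Matias and Rhodes [1], applies Kruskal's theorem [10] to three blocks of variables. It needs $d\ge3$ and cannot reach more than $2\sqrt{m_1\cdots m_d}$ clusters. The second studies tangent spaces to secant varieties, following Chiantini and Ciliberto [6] and Chiantini and Ottaviani [7]. It gives much larger ranges for unconstrained latent class models [3, 5].

Generic statements about unconstrained models do not transfer to BOS components, which form a null set as soon as $m\ge3$. Moreover, both approaches need to know how many linearly independent BOS distributions share a position. This number can be smaller than $m$, and we know of no formula for it.

In this work we prove the conjecture of [2] (Theorem 1) and show that this number grows linearly in $m$ (Theorem 2). We then extend identifiability from one component to generic mixtures, with a number of clusters of optimal order for each fixed $d$ (Theorem 3 and Corollary 4). Theorem 3 adapts the tangency method of [6, 7] to components with arbitrary, unknown positions. When all variables are binary, the BOS model is unconstrained, and we claim no improvement on [3, 5]. One lemma behind Theorem 2 is in the spirit of the $p$-adic estimates of Dwork and Robba [8]; we prove it directly.

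Section 2 concerns a single BOS distribution and Section 3 concerns mixtures. Section 4 evaluates the bounds on common scales, and Section 5 lists what remains open. The proofs are in Appendices A–C.

## 2 Univariate model

### 2.1 The stochastic search

Intervals are intervals of integers, and $|I|$ is the number of points of $I$. Fix $m\ge2$, a position $\mu\in[1,m]$ and a precision $0\le\pi\le1$, and put $q=1-\pi$.

From an interval $I=[l,r]$ of size $n\ge2$, the search draws a uniform break point $y\in I$ and keeps one of the nonempty pieces $[l,y-1]$, $\{y\}$, $[y+1,r]$. With probability $q$ the comparison is *blind*, and a piece is drawn in proportion to its size. With probability $\pi$ it is *perfect*, and the piece containing the point of $I$ nearest to $\mu$ is kept. Call this piece *correct*. A step with given break point and piece $J$ thus has probability

$$\frac{q|J|+\pi n\,\mathbb I(J\text{ is correct})}{n^2}.\tag{1}$$

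The search stops at a singleton. Let $P_I$ be the law of its output. The BOS distribution is $\mathrm p(x;\mu,\pi)=P_{[1,m]}(x)$, a polynomial in $\pi$ of degree at most $m-1$. The construction is symmetric under reversal of the scale.

### 2.2 Properties for any number of categories

**Theorem 1.** *The following hold for every $m\ge2$ and every $\mu$.*

- **Limits.** *The distribution is uniform for $\pi=0$ and is the Dirac mass at $\mu$ for $\pi=1$.*
- **Mode.** *For $0<\pi<1$, $\mathrm p(x;\mu,\pi)$ decreases strictly as $x$ moves away from $\mu$ on either side.*
- **Precision.** *The functions $\mathrm p(\mu;\mu,\pi)$ and $\mathrm p(\mu;\mu,\pi)-\mathrm p(x;\mu,\pi)$, $x\ne\mu$, are strictly increasing in $\pi$.*
- **Identifiability.** *If $\pi>0$, the distribution determines $(\mu,\pi)$.*

These are the seven propositions of [2], without the restriction $m\le 8$. They are proved in Appendix A.

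### 2.3 Rank of the model

Define the *rank*

$$\rho(m,\mu)=\dim\operatorname{span}\{\mathrm p(\cdot;\mu,\pi):0\le\pi\le1\},\qquad \rho_m=\min_\mu\rho(m,\mu).$$

Equivalently, $\rho(m,\mu)$ is the rank of the matrix of coefficients of the $m$ polynomials $\mathrm p(x;\mu,\cdot)$. Clearly $\rho_m\le m$. For odd $m$, the central position gives symmetric distributions, so $\rho_m\le(m+1)/2$.

**Theorem 2.** *For every $m\ge2$ and every $\mu$,*

$$\rho(m,\mu)\ \ge\ \tfrac15\max(\mu-1,m-\mu)-83\log_5m-240 .$$

*Moreover $\rho_2=\rho_3=2$, $\rho_4=4$, $\rho_5=3$, $\rho_7=4$, and $\rho_m\ge4$ for $m\ge6$. In particular, $c\,m\le\rho_m\le m$ for an absolute constant $c>0$.*

The proof is in Appendix B.

## 3 Latent class extension

### 3.1 Mixture model

Consider $d\ge1$ variables with $m_1,\dots,m_d\ge2$ categories. The mixture of [2] with $g$ clusters is

$$\mathrm p(\mathbf x;\boldsymbol\alpha,\boldsymbol\mu,\boldsymbol\pi)=\sum_{k=1}^g\alpha_k\prod_{h=1}^d\mathrm p(x_h;\mu_k^h,\pi_k^h).$$

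A parameter with positive proportions $\alpha_k$ is *identifiable* if every $g$-cluster parameter giving the same distribution is a relabelling of it. The competing parameter may have any positions, any precisions, and zero proportions. Representations with fewer clusters are therefore excluded too.

We say that *$g$ clusters are generically identifiable* if, for **every** array of positions $\boldsymbol\mu$, the non-identifiable $(\boldsymbol\alpha,\boldsymbol\pi)$ lie in a proper algebraic subset of the parameter space. Clusters may share some or all of their positions.

### 3.2 Number of identifiable clusters

Put $N=\prod_h\rho_{m_h}$ and $\rho_*=\min_h\rho_{m_h}$.

**Theorem 3.**

1. *If $(g-1)(d+1)\le N-N/\rho_*-2$, then $g$ clusters are generically identifiable.*
2. *If $g(d+1)>N$, they are not.*

The proof is in Appendix C. For $d=1$, the two conditions read $2g<\rho_m$ and $2g>\rho_m$, so at most one value of $g$ falls between them.

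**Corollary 4.** *The largest generically identifiable number of clusters $G$ satisfies*

$$\frac{c^d\,m_1\cdots m_d}{3(d+1)}\le\frac{N}{3(d+1)}\le G\le\frac N{d+1}\le\frac{m_1\cdots m_d}{d+1},$$

*with $c$ as in Theorem 2. As $\min_hm_h\to\infty$, $G\sim N/(d+1)$ uniformly in $d$. For $d=1$, every $g\le m/20-O(\log m)$ is generically identifiable, and no $g>m/2$ is.*

**Proof.** Theorem 3 gives $N-N/\rho_*-1\le G(d+1)\le N$, and Theorem 1 gives $G\ge1$. Hence $G(d+1)\ge\max(2,N/2-1)\ge N/3$. The remaining claims follow from Theorem 2. ∎

## 4 Numerical illustration

The exact ranks in Theorem 2 make Theorem 3 explicit on the usual rating scales.

| categories $m$ | variables $d$ | generically identifiable | not generically identifiable |
|---|---|---|---|
| 4 or 7 | 2 | $g\le4$ | $g\ge6$ |
| 4 or 7 | 3 | $g\le12$ | $g\ge17$ |
| 4 or 7 | 4 | $g\le39$ | $g\ge52$ |
| 5 | 2 | $g\le2$ | $g\ge4$ |
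| 5 | 3 | $g\le5$ | $g\ge7$ |
| 5 | 5 | $g\le27$ | $g\ge41$ |

Table 1: Bounds from Theorem 3. The last column means failure for at least one array of positions.

The AERES study in [2] has $m=d=4$ and at most six clusters, well inside the guaranteed range. The arthritis study has $m=d=3$ and three clusters. In that format generic identifiability fails when all positions are central. Theorem 3 does not decide the case of the positions fitted in [2].

## 5 Concluding remarks

Position and precision keep their meaning on scales of any length. For fixed $d$, the number of generically identifiable clusters has the same order as the number of cells of the contingency table.

The constants in Theorem 2 are not optimized, and its linear bound is informative only for large $m$. We have not determined $\rho(m,\mu)$ exactly. In particular, we do not know whether it equals $m$ for every noncentral position. Nor do we describe the exceptional parameters in Theorem 3.

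## APPENDIX A. Shape of the distribution: statements and proofs

**Proposition A.1** (*Limits and probability of the position.*) *$P_I$ is uniform for $\pi=0$. If $\mu\in I$, it is the Dirac mass at $\mu$ for $\pi=1$, and $P_I(\mu)$ is a polynomial in $\pi$ with nonnegative coefficients, nonconstant if $|I|\ge2$.*

**Proof.** The two limits follow from (1) by induction on $|I|$. Every step of a run ending at $\mu$ is correct, so it has probability $(|J|+\pi(n-|J|))/n^2$. ∎

From now on in this appendix, $0<\pi<1$. The *left search* is the search in which the leftmost piece is always the correct one. Let $V(I,J)$ be the probability that it visits $J$ when started from $I$, with $V(I,I)=1$. Its output law is $Q_I(x)=V(I,\{x\})$.

Suppose that $|J|=s$, and that $I$ has $a$ points to the left of $J$ and $b$ to the right. Put $n=a+b+s$ and $H(a,b)=nV(I,J)$. Unless $s\ge2$ and $a=b=0$, conditioning on the first step gives

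$$nH(a,b)=q\sum_{a'<a}H(a',b)+\sum_{b'<b}\Big(q+\frac{\pi n}{a+b'+s}\Big)H(a,b')+\mathbb I(s=1)\big(q+\pi n\,\mathbb I(a=0)\big).\tag{2}$$

Here and below, such summation indices start at $0$.

**Lemma A.2** (*Left search.*) *If $s=1$, then $H$ is nonincreasing in $a$ and strictly increasing in $b$, so $Q_I$ is strictly decreasing on $I$. If $s\ge2$, then $V(I,J)$ is nonincreasing as $J$ slides rightwards through the positions containing neither end of $I$.*

**Proof.** Let $b\ge1$ if $s=1$, and $b\ge2$ otherwise. Subtracting (2) at $(a,b-1)$ from (2) at $(a,b)$ gives

$$n[H(a,b)-H(a,b-1)]=q\sum_{a'<a}[H(a',b)-H(a',b-1)]+\pi\sum_{b'<b}\frac{H(a,b')}{a+b'+s}+\pi\,\mathbb I(s=1,a=0).$$

This is positive by induction on $a$.

Now let $a\ge1$ if $s=1$, and $a\ge2$ otherwise. Compare (2) at $(a,b)$ and at $(a-1,b)$, by induction on $b$. Since $n/k\le(n-1)/(k-1)$ for $2\le k\le n$, the second sum is no larger at $(a,b)$. Neither is the last term. Hence $nH(a,b)\le(n-1+q)H(a-1,b)$.

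Sliding $J$ rightwards replaces $(a,b)$ by $(a+1,b-1)$, so both conclusions follow. ∎

**Proposition A.3** (*Decrease on each side of $\mu$.*) *If $\mu\in I$, then $P_I$ decreases strictly away from $\mu$ within $I$.*

**Proof.** We show by induction on $|I|$, for every $I=[l,r]$, that $P_I-Q_I$ is nonincreasing on $[\mu,\infty)$. Laws are extended by zero outside their interval.

The difference vanishes on $[\mu,\infty)$ if $l\ge\mu$ or $r<\mu$. Otherwise, let $J_y$ and $K_y$ be the pieces containing $\mu$ and $l$ when the break point is $y$. By (1), $P_I-Q_I$ is a nonnegative combination of differences $P_J-Q_J$ with $J\subsetneq I$, plus

$$\frac\pi{|I|}\sum_y(Q_{J_y}-Q_{K_y}).$$

If $J_y\ne K_y$, then $Q_{K_y}$ vanishes on $[\mu,\infty)$, while $Q_{J_y}$ is nonincreasing there. This completes the induction.

Adding $Q_I$, which is strictly decreasing on $I$, proves the claim to the right of $\mu$. The left side is symmetric. ∎

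**Proposition A.4** (*Growth of the gap.*) *For distinct $\mu,x\in I$, the difference $D_I=P_I(\mu)-P_I(x)$ has a positive derivative in $\pi$.*

**Proof.** By symmetry, assume $z=x-\mu>0$. A dot denotes $\partial/\partial\pi$, and $H$ refers to $s=1$. We use induction on the size of $I=[l,r]$.

Let $\mathcal J$ be the set of subintervals of $I$ containing both $\mu$ and $x$. Write $J\in\mathcal J$ as $[\mu-L_J,\mu+R_J]$, and put $n_J=|J|$ and $W_J=V(I,J)/n_J^2$. Let $\mathcal J_r$ consist of the $J\in\mathcal J$ with right end $r$.

*Step 1: reduction to the left search.* Separating the break points that lie in $[\mu,x]$ gives, for $J\in\mathcal J$,

$$D_J=\sum_{K\in\mathcal J,\ K\subsetneq J}t(J,K)D_K+\frac{S_J}{n_J^2},$$

where $t(J,K)$ is the one-step transition probability and

$$S_J=\pi n_J+\sum_{j<z}\big(\pi n_J+q(L_J+j+1)\big)P_{[\mu-L_J,\mu+j]}(\mu)-q\sum_{a<z}H(a,R_J-z).$$

Steps from $J$ to $K\in\mathcal J$ are correct. So $\dot t(J,K)\ge0$, and $t(J,K)$ is at least the corresponding probability for the left search. Also $D_K\ge0$ by Proposition A.3, and $\dot D_K\ge0$ by induction. Differentiating and iterating yields $\dot D_I\ge\sum_{\mathcal J}W_J\dot S_J$.

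By Proposition A.1, the first two terms of $S_J$ have total derivative at least

$$n_J+\sum_{j<z}\frac{R_J-j}{L_J+j+1}\ \ge\ R_J+1+L_J+\frac{z^2}{2(L_J+z)}\ \ge\ R_J+1+\frac z2 .$$

Therefore

$$\dot D_I\ge\sum_{\mathcal J}W_J\Big(R_J+1+\frac z2\Big)-Z,\qquad Z=q\sum_{\mathcal J}W_J\sum_{a<z}\dot H(a,R_J-z).\tag{3}$$

*Step 2: effect of one comparison.* Start the left search from $K=[x-a,x+b]$, of size $n$. Let $\kappa_K=\kappa(a,b)$ be the probability of output $x$ when the first comparison is perfect, minus that probability when it is blind. Set $\kappa(0,0)=0$. With $k=a+b'+1$,

$$n^2\kappa(a,b)=n\,\mathbb I(a=0)-1-\sum_{a'<a}H(a',b)+\sum_{b'<b}(n-k)\frac{H(a,b')}k.\tag{4}$$

Differentiating the first-step recursion gives $\dot Q_J(x)=\sum_{K\ni x}V(J,K)\kappa_K$ for every $J\ni x$. Decomposing a run at its last interval containing $\mu$ then shows that

$$Z=\sum_{K:\ x\in K\subset[\mu+1,r]}V(I,K)\,\kappa_K.$$

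Write $Z=Z_1+Z_2$, where $Z_2$ collects the $K$ with right end $r$.

A blind comparison on $n$ points misses the leftmost piece with probability

$$\omega_n=\frac{(n-1)(n+2)}{2n^2},$$

which is at least $1/2$ for $n\ge2$. Couple a perfect and a blind comparison through a common break point, and continue identically if they keep the same piece. If they do not, the perfect one gives the smaller output. Hence the partial sums $M_n(a)=\sum_{a'\le a}\kappa(a',n-1-a')$ satisfy

$$0\le M_n(a)\le\omega_n,\qquad M_n(n-1)=0.\tag{5}$$

*Step 3: bound on $Z_1$.* Fix $n\ge2$. For $0\le a<\min(z,n)$, let $v_n(a)=V(I,[x-a,x-a+n-1])$ if this interval ends before $r$, and $v_n(a)=0$ otherwise. By Lemma A.2, $v_n$ is nondecreasing. Summation by parts and (5) bound the contribution of size $n$ to $Z_1$ by $0$ if $n\le z$, and by $v_n(z-1)\omega_n$ if $n>z$. Thus

$$qZ_1\le\sum_{z<n<r-\mu}V(I,[\mu+1,\mu+n])\,q\omega_n.$$

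The $n$th term is the probability of visiting $[\mu+1,\mu+n]$ and discarding $\mu+1$ at the next step. These events are disjoint.

Each of them requires a visit to some $J\in\mathcal J$ followed by the step to $[\mu+1,\mu+R_J]$ with break point $\mu$. This has probability $qR_JW_J$. If $J\in\mathcal J_r$, the step after that must also keep $\mu+1$, which has probability at most $1-q/2$. Therefore

$$Z_1\le\sum_{\mathcal J}W_JR_J-\frac q2\sum_{\mathcal J_r}W_JR_J.\tag{6}$$

*Step 4: bound on $Z_2$.* Put $b=r-x$, $K_a=[x-a,r]$ and $n_a=a+b+1$. Let $C_a$ be the sum of $V(I,J)/|J|^2$ over the intervals $J\supsetneq K_a$ with right end $r$.

For $n_a\ge2$ we have $V(I,K_a)=qn_aC_a$. So $C_{a-1}=(1+q/n_a)C_a$ for $1\le a<z$, and $n_aC_a$ is nondecreasing in $a$. Comparing with $a=z-1$ gives

$$V(I,K_a)\le q\sum_{\mathcal J_r}W_JR_J\qquad(a<z,\ n_a\ge2).$$

In (4), substitute

$$n-k=\frac{n(b+1-k)}{b+1}+\frac{ka}{b+1}.$$

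By Lemma A.2, the second part contributes at most $aH(a,b)\le\sum_{a'<a}H(a',b)$. Since $n\ge b+1$, it follows that

$$(b+1)^2\kappa(a,b)\le b\,\mathbb I(a=0)+\sum_{b'<b}(b+1-k)^+\frac{H(a,b')}k.$$

For fixed $k$, the numbers $H(a,b')/k$ with $a+b'+1=k$ are the output probabilities on $k$ points, so they sum to one. Hence

$$\sum_a\kappa(a,b)^+\le\frac{b+b(b+1)/2}{(b+1)^2}=\omega_{b+1},\qquad\text{and so}\qquad Z_2\le q\,\omega_{b+1}\sum_{\mathcal J_r}W_JR_J.\tag{7}$$

Finally, for $J\in\mathcal J_r$,

$$R_J\Big(\omega_{b+1}-\frac12\Big)=\frac{(b+z)(b-1)}{2(b+1)^2}\le\frac12+\frac z{16}.$$

So (6) and (7) give $Z\le\sum_{\mathcal J}W_J(R_J+\frac12+\frac z{16})$, and (3) gives $\dot D_I>0$. ∎

**Proof of Theorem 1.** Only identifiability remains. For $\pi>0$, the distribution is nonuniform and has unique mode $\mu$. The probability of this mode is strictly increasing in $\pi$, so it determines $\pi$. ∎

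## APPENDIX B. Rank of the model: statements and proofs

Put $L=\mu-1$, $R=m-\mu$ and $\rho=\rho(m,\mu)$. By symmetry, assume $R\ge L$, so that $R\ge\lfloor m/2\rfloor\ge1$. For $I=[l,r]$, define

$$F_I(w,\pi)=(|I|!)^2\sum_xP_I(x)\,w^{r-x},\qquad F=F_{[1,m]}.$$

Then $F$ is a sum of $\rho$ products $f_k(w)g_k(\pi)$ of rational polynomials. We show that about $R/5$ of its roots in $\pi$ are 5-adically very close to one point that moves with $w$, and that this forces $\rho$ to be large.

By (1), $F_I$ is a sum over runs of products of step weights. A step from size $n$ to size $j$ that lowers the right end by $t$ has weight

$$\big(qj+\pi n\,\mathbb I(\text{correct})\big)\Big(\frac{(n-1)!}{j!}\Big)^2w^t.\tag{8}$$

In particular, $F_I\in\mathbb Z[w,\pi]$.

Let $v$ be the 5-adic valuation with $v(5)=1$. Extend it to $\mathbb Q(w)$ by $v(\sum a_iw^i)=\min_i(v(a_i)+i/5)$. For $\psi\in\mathbb Z[w]$ and $\delta\ge0$, put

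$$v_{\psi,\delta}\Big(\sum_sb_s(w)(\pi-\psi)^s\Big)=\min_s\big(v(b_s)+\delta s\big).$$

By Gauss's lemma these are valuations, and they are nonnegative on $\mathbb Z[w,\pi]$. The valuation $v_{\psi,0}$ does not depend on $\psi$; we call it $v_0$.

### B.1 Blocks of five categories

Consider the segments of runs going from size $5i$ to size $5(i-1)\ge5$. Modulo 5, define two total weights:

- $A(\pi)$, for segments that remove only left points, in a situation where all these steps are correct;
- $B(w,\pi)$, for all segments of the left search.

Neither depends on $i$. Indeed, since $(4!)^2\equiv1$, formula (8) shows that each equals $\sum_{j<5}\gamma(5,j)u_j$ in $\mathbb F_5[w,\pi]$, where

$$u_0=1,\qquad n^2u_n=\sum_{j<n}\gamma(n,j)u_j\quad(1\le n\le4).$$

Here $\gamma(n,j)=qj+\pi n$ for $A$, and $\gamma(n,j)=qj+(qj+\pi n)w^{n-j}$ for $B$. We fix integer lifts of $A$ and $B$.

**Lemma B.1** (*Block weights.*)

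$$\begin{aligned}A&\equiv\pi(1-\pi)^2(1+\pi)^2&&\bmod 5,\\ B&\equiv w\,\pi^2(1-\pi)(3-\pi)(4-\pi)&&\bmod(5,w^2),\\ B(w,3)&\equiv2w^2&&\bmod(5,w^3).\end{aligned}$$

**Proof.** For $A$, the recursion gives

$$(u_1,\dots,u_4)=(\pi,\ 2\pi+4\pi^2,\ 2\pi+3\pi^2+\pi^3,\ \pi^2+4\pi^3+\pi^4).$$

So $A\equiv q\sum_jju_j\equiv q\pi(1+\pi-\pi^2-\pi^3)$.

For $B$ modulo $w^2$, we have $u_1=\pi w$ and $nu_n=(q/n)\sum_{j<n}ju_j$ for $n\ge2$. So $B\equiv q\pi w\prod_{n=2}^4(1+q/n)$, which is the stated product.

At $\pi=3$ we have $q\equiv3$. Modulo $w^3$, the recursion gives $(u_1,\dots,u_4)=(3w,\ w+2w^2,\ 3w^2,\ 4w^2)$. So $B\equiv3\sum_jju_j\equiv2w^2$. ∎

**Lemma B.2** (*Accumulation over blocks.*) *Let $v'=v_{\psi,\delta}$. Suppose that $0\le\sigma\le\tau$, $4\sigma+\tau\le1$, $v'(A)\ge\sigma$ and $v'(B)\ge\tau$. Then*

$$v'(F)\ge\frac{\sigma L+\tau R}5-3.$$

**Proof.** Give mass $\sigma/5$ to each point below $\mu$, and mass $\tau/5$ to every other point. Let $\Phi(I)$ be the mass of $I$.

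Stop a run from $I$ at the first later interval $J$ that is a singleton or has size divisible by 5. This gives $F_I=\sum_JT(I,J)F_J$, where $T(I,J)$ is the total weight of the stopped runs ending at $J$.

Let $u$ be the number of multiples of 5 strictly between $|J|$ and $|I|$. These sizes are all skipped, so $25^u$ divides $T(I,J)$ by (8). Also $\Delta=\Phi(I)-\Phi(J)\le u+1$. Hence

$$v'(T(I,J))\ge\Delta-1\ \text{ always},\qquad v'(T(I,J))\ge\Delta\ \text{ if }u\ge1.\tag{9}$$

If $J$ is a singleton, then $|I|\le5(u+1)$, so its term has valuation at least $\Phi(I)-1$.

For $I=[l,r]$ of size divisible by 5, we prove by induction that

$$v'(F_I)\ge\Phi(I)-1\ \text{ if }l\ge\mu,\qquad v'(F_I)\ge\Phi(I)-2\ \text{ if }l<\mu.$$

Singleton terms and terms with $u\ge1$ satisfy these bounds. The remaining terms have $J=[l',r']$ with $|J|=|I|-5\ge5$. There are three cases.

- If $l\ge\mu$, these $F_J$ are all equal, their coefficients sum to $B$ modulo 5, and $\Delta=\tau$.
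- If $l<\mu\le l'$, combine the first bound in (9) with $v'(F_J)\ge\Phi(J)-1$.
- If $l'<\mu$, put $t=r-r'$. For $t=0$, we have $T(I,J)\equiv A$ modulo 5 and $\Delta=\sigma$. For $t\ge1$, $w^t$ divides $T(I,J)$, and $\Delta\le(\sigma(5-t)+\tau t)/5\le t/5$.

This completes the induction. One more use of (9) gives $v'(F)\ge\Phi([1,m])-3$. ∎

### B.2 The leading coefficient

**Lemma B.3** (*Leading coefficient.*) *For $x>\mu$, the coefficient of $\pi^{m-1}$ in $\mathrm p(x;\mu,\pi)$ is nonzero and has sign $(-1)^{x-\mu}$. Moreover, $v_0(F)\le R/25+\log_5m$.*

**Proof.** Only runs that remove one point per step contribute to $\pi^{m-1}$. A step to size $j$ contributes $1$ if it is correct and $-j$ otherwise, times $w$ if it removes the right end. The last step arises from two break points.

A run ending above $\mu$ first reaches $[\mu,m-t]$, for some $t<R$, in one of $\binom{L+t}t$ ways. It then removes $\mu$. So the part of degree less than $R$ in $w$ of the coefficient of $\pi^{m-1}$ in $F$ is $-2U$, where

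$$U(w)=\sum_{t=0}^{R-1}\binom{L+t}t(R-t)\,w^t\prod_{j=1}^{R-t-1}(w-j).$$

Every nonzero contribution to the coefficient of $w^b$ has sign $(-1)^{R-1-b}$, and $t=0$ contributes for every $b<R$. This proves the first claim.

Let $\Pi=\prod_{j=1}^{R-1}(w-j)$. Since $v(w-j)$ is $1/5$ when $5\mid j$ and $0$ otherwise, $v(\Pi)\le R/25$. Write

$$\frac U\Pi=R+\sum_{t=1}^{R-1}U_t,\qquad U_t=\binom{L+t}t\frac{(R-t)\,w^t}{\prod_{j=R-t}^{R-1}(w-j)}.$$

Suppose $5\nmid R$. Then every $v(U_t)$ is positive. For $t\ge2$, fewer than $t$ of the indices $j$ are multiples of 5. For $t=1$, either the denominator has valuation $0$ or $5\mid R-1$. So $v(U/\Pi)=0$.

Suppose $5\mid R$. Then $v(U_1)=v(\mu)+1/5$. The identity $\binom{L+t}t=\frac\mu t\binom{L+t}{t-1}$ gives

$$v(U_t)-v(\mu)\ge v(R-t)-v(t)+\frac{t-\lfloor t/5\rfloor}5.$$

For $t\ge2$, the right side is at least $2/5$ if $5\nmid t$, and at least $1-v(t)+4t/25\ge4/5$ if $5\mid t$. Thus $\sum_tU_t$ has the non-integer valuation $v(\mu)+1/5$. It cannot cancel against $R$, so $v(U/\Pi)\le v(R)$.

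In both cases, $v_0(F)\le v(U)\le R/25+\log_5m$. ∎

### B.3 From close roots to rank

**Lemma B.4** (*Rank criterion.*) *If $\varphi\in\mathbb Z[w]$ and $5\nmid\varphi'(0)$, then*

$$v_{\varphi,4/5}(F)-v_{\varphi,9/20}(F)\le\tfrac7{20}(\rho-1)+\log_5\rho.$$

**Proof.** Write $F=\sum_sb_s(w)(\pi-\varphi)^s$, and put $a_s=s!\,b_s$. Let $e=\min_s(v(a_s)+s/5)$, and let $k$ be the smallest index attaining this minimum.

The derivation $D=\varphi'(w)^{-1}\partial_w$ satisfies $v(Df)\ge v(f)-1/5$ on $\mathbb Q(w)$. Put

$$X_{ij}=(D^i\partial_\pi^jF)(w,\varphi(w)).$$

Since $F$ is a sum of $\rho$ products, the matrix $(X_{ij})$ has rank at most $\rho$ over $\mathbb Q(w)$. We have $X_{0j}=a_j$, and the chain rule gives $X_{i+1,j}=DX_{ij}-X_{i,j+1}$. Therefore

$$X_{ij}=\sum_{t=0}^i(-1)^t\binom itD^{i-t}a_{j+t}.$$

It follows that $v(X_{ij})+(i+j)/5\ge e$, with strict inequality if $i+j<k$ and equality if $i+j=k$.

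Expand $\det(X_{ij})_{0\le i,j\le k}$. Every permutation other than the antidiagonal uses an entry with $i+j<k$. So the antidiagonal term is the unique term of least valuation, and the determinant is nonzero. Thus $k\le\rho-1$.

The sum of the base-5 digits of $s$ is at most $4\log_5(s+1)$. Legendre's formula therefore gives $s/4-\log_5(s+1)\le v(s!)\le s/4$. Hence

$$v_{\varphi,9/20}(F)\ge e\ge v(b_k)+\tfrac9{20}k-\log_5(k+1)\ge v_{\varphi,4/5}(F)-\tfrac7{20}k-\log_5(k+1).\qquad∎$$

### B.4 Proof of Theorem 2

Put $\lambda=\log_5m$.

*A moving centre.* By Lemma B.1, $B\equiv w\tilde B$ modulo 5, where $3$ is a simple root of $\tilde B(0,\cdot)$ and $\partial_w\tilde B(0,3)\ne0$. The formal implicit function theorem gives a root $3+\varphi_1w+\cdots$ of $\tilde B$ in $\mathbb F_5[[w]]$, with $\varphi_1\ne0$.

Truncate this root after $w^3$ and lift it to $\varphi\in\mathbb Z[w]$. Then $B$ lies in the ideal $(5,\ w^5,\ w(\pi-\varphi))$, so $v_{\varphi,4/5}(B)\ge1$. Lemma B.2 with $(\sigma,\tau)=(0,1)$ gives

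$$v_{\varphi,4/5}(F)\ge R/5-3.\tag{10}$$

*Three fixed centres.* For $a=0,1,4$, let $(i_a,j_a)$ be $(1,2)$, $(2,1)$, $(2,1)$ respectively. These are the multiplicities of $a$ as a root of $A$ and of $\tilde B(0,\cdot)$ modulo 5. Lemma B.2 applies to $v_{a,1/20}$ with $\sigma=i_a/20$ and $\tau=1/5+j_a/20$. Summing over $a$ and using Lemma B.3,

$$20\sum_{a\in\{0,1,4\}}\big(v_{a,1/20}(F)-v_0(F)\big)\ge L+\tfrac45R-60(\lambda+3).\tag{11}$$

*Counting roots.* Extend $v$ to an algebraic closure of $\mathbb Q(w)$, and factor $F$ as a polynomial in $\pi$. For $\delta>0$, a root $\zeta$ contributes

$$\frac{\min(\delta,v(\psi-\zeta))-\min(0,v(\zeta))}\delta$$

to $(v_{\psi,\delta}(F)-v_0(F))/\delta$. This contribution is between $0$ and $1$, and it is positive only if $v(\psi-\zeta)>0$.

The pairwise differences of $0,1,4,\varphi$ have valuation zero, so each root contributes to at most one of these centres. There are $m-1=L+R$ roots. Hence (11) implies

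$$\tfrac{20}9\big(v_{\varphi,9/20}(F)-v_0(F)\big)\le R/5+60(\lambda+3).$$

By Lemma B.3, $v_{\varphi,9/20}(F)\le\frac{13}{100}R+28\lambda+81$. Combining this with (10), Lemma B.4 and $\rho\le m$ gives

$$\tfrac7{20}(\rho-1)\ge\tfrac7{100}R-29\lambda-84.$$

The stated linear bound follows.

*Small scales.* Consider the first $\min(R,3)$ points above $\mu$. On them, the uniform distribution is constant, $\mathrm p(\cdot;\mu,1/2)$ is positive and strictly decreasing, and the coefficient vector of $\pi^{m-1}$ alternates in sign. The restrictions of these three vectors therefore have rank $\min(R,3)$. The Dirac mass at $\mu$ vanishes on these points, so $\rho\ge1+\min(R,3)$. Together with the upper bounds of Section 2.3, this gives every assertion except $\rho_4=4$.

For $m=4$, formula (1) gives the following polynomials $288\,\mathrm p(x;\mu,\pi)/q$ for $x\ne\mu$:

$$\begin{aligned}\mu=1:&\quad72+66\pi+6\pi^2,\quad72+9\pi-11\pi^2,\quad72-42\pi+6\pi^2;\\ \mu=2:&\quad72+27\pi+\pi^2,\quad72+42\pi+4\pi^2,\quad72-18\pi-2\pi^2.\end{aligned}$$

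Their coefficient determinants are $-72\cdot1836$ and $72\cdot90$. Since $\mathrm p(\mu;\mu,\pi)$ is not divisible by $q$, both ranks equal 4. ∎

## APPENDIX C. Identifiability of mixtures: statements and proofs

For a fixed vector of positions, view a component as a polynomial map

$$X(t)=\bigotimes_{h=1}^d\mathrm p(\cdot;\mu^h,t_h)\in\mathbb R^{m_1\cdots m_d},\qquad t\in\mathbb R^d.$$

Let $T(t)$ be the span of $X,\partial_1X,\dots,\partial_dX$ at $t$.

**Lemma C.1** (*Adding a component.*) *Let $W$ be any subspace with $\dim W\le N-N/\rho_*-2$. For $t$ outside a proper algebraic set:*

*(a) $X,\partial_1X,\dots,\partial_dX$ are linearly independent modulo $W$;*

*(b) if $\xi\in\mathbb R^d$ and $\sum_i\xi_i\partial_i\partial_jX\in W+T(t)$ for all $j$, then $\xi=0$.*

**Proof.** The coordinates of $X$ span a space of polynomials $E=\bigotimes_hE_h$, with $\dim E_h\ge\rho_{m_h}$. The elements of $E$ vanishing on a hyperplane $t_h=a$ form a space of dimension

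$$(\dim E_h-1)\prod_{j\ne h}\dim E_j\ge N-N/\rho_*.$$

Let $\Lambda\subset E$ consist of the polynomials $\ell(X(t))$, where $\ell$ is a linear form vanishing on $W$. Its codimension in $E$ is at most $\dim W$. So the subspace $\Lambda_{h,a}$ of its elements vanishing on $t_h=a$ satisfies

$$\dim\Lambda_{h,a}\ge2\qquad\text{for all }h,a.\tag{12}$$

Conditions (a) and (b) together say that the following linear system in $(\xi,\gamma)$ has only the zero solution at $t$:

$$\sum_i\xi_i\,\partial_i\partial_jf=\gamma_{j0}f+\sum_i\gamma_{ji}\,\partial_if\qquad(1\le j\le d,\ f\in\Lambda).\tag{13}$$

The matrix of this system is polynomial in $t$. If the lemma fails, the system has a nonzero solution over $\mathbb R(t)$, and hence a nonzero polynomial solution.

Any nonzero $f\in\Lambda_{h,a}$ can be written as $(t_h-a)^su+O((t_h-a)^{s+1})$, where $s\ge1$ and $u$ is a nonzero polynomial in the other variables.

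Suppose first that $\xi=0$. Since $\Lambda\ne0$, some $\gamma_{jh}$ with $h\ge1$ is nonzero. Choose $a$ so that $\gamma_{jh}$ does not vanish identically on $t_h=a$, and take a nonzero $f\in\Lambda_{h,a}$. The coefficient of $(t_h-a)^{s-1}$ in equation $j$ gives $s\gamma_{jh}u=0$ on this hyperplane, a contradiction.

Suppose now that $\xi_h\ne0$, and choose $a$ so that $\xi_h$ does not vanish identically on $t_h=a$. If a nonzero $f\in\Lambda_{h,a}$ had $s\ge2$, equation $h$ would give $s(s-1)\xi_hu=0$ there. So $s=1$ always, and the linear map $f\mapsto u=\partial_hf|_{t_h=a}$ is injective on $\Lambda_{h,a}$.

For $j\ne h$, equation $j$ restricts on the hyperplane to $\xi_h\partial_ju=\gamma_{jh}u$. The ratio of two nonzero solutions of these equations has all its partial derivatives equal to zero. So $\dim\Lambda_{h,a}\le1$, contradicting (12). ∎

**Proof of Theorem 3, part 1.** Fix the positions. Denote the components by $X_k(t_k)$, where $t_k$ is the precision vector of cluster $k$, and let $T_k$ be the associated spaces.

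Applying Lemma C.1(a) successively shows that $T=T_1\oplus\dots\oplus T_g$ generically has dimension $g(d+1)$. Applying (b) with $W=\sum_{j\ne k}T_j$ shows that generically, for each $k$,

$$\sum_i\xi_i\,\partial_i\partial_hX_k\in T\ \text{ for all }h\quad\Longrightarrow\quad\xi=0.\tag{14}$$

These are finitely many maximal-rank conditions on polynomial matrices, so they hold simultaneously outside a proper algebraic set.

We may let $\boldsymbol\alpha$ range over $(0,\infty)^g$, since a mixture determines its total mass. We use three standard facts about semialgebraic sets [4]:

- their projections are semialgebraic;
- such a set with empty interior lies in a proper algebraic set;
- a semialgebraic family of nonempty sets, indexed by a nonempty open set, has a smooth selection over some nonempty open subset.

The non-identifiable $\theta=(\boldsymbol\alpha,t_1,\dots,t_g)$ form a semialgebraic set. Suppose that it has an interior point. There are finitely many arrays of positions. So on some open set where the generic conditions hold, we have

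$$\sum_k\alpha_kX_k(t_k)=\sum_j\alpha_j'(\theta)\,X_j'(t_j'(\theta)),$$

where the competing positions are fixed, $\alpha'_j$ and $t'_j$ are smooth, and the competing parameter is never a relabelling of $\theta$.

Let $T_j'$ be the space associated with $X_j'$. Differentiating in $\theta$ gives $T\subset\sum_jT_j'$. By dimension, equality holds, the sum is direct, and each $T'_j$ has dimension $d+1$. In particular, the $X_j'$ are linearly independent.

Fix $j$ and put $Y(\theta)=X_j'(t_j'(\theta))$. Both $Y$ and its partial derivatives lie in $T_j'\subset T$. Write, with smooth coefficients,

$$Y=\sum_k\Big(\beta_kX_k+\sum_i\xi_{ki}\,\partial_iX_k\Big).$$

Differentiating in $t_{kh}$ shows that $\sum_i\xi_{ki}\partial_i\partial_hX_k\in T$ for every $h$. By (14), all the $\xi_{ki}$ vanish identically. Therefore

$$\frac{\partial Y}{\partial t_{kh}}\equiv\beta_k\,\partial_hX_k\quad\text{modulo }\operatorname{span}(X_1,\dots,X_g).$$

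These derivatives lie in the $d$-dimensional span of the $\partial_iX_j'$. Two nonzero $\beta_k$ would give $2d$ independent derivatives, which is impossible. So $Y$ is a multiple of a single $X_k$. Both are probability vectors, so $Y=X_k$.

By linear independence, the $X_j'$ are a permutation of the $X_k$, and the proportions agree. Theorem 1, applied to the marginals, shows that the positions and precisions agree too. The competing parameter is thus a relabelling, a contradiction. ∎

**Proof of Theorem 3, part 2.** Give all clusters the same positions $\mu^h$, chosen so that $\rho(m_h,\mu^h)=\rho_{m_h}$. All resulting mixtures lie in an affine space of dimension $N-1$, whereas $(\boldsymbol\alpha,\boldsymbol\pi)$ has dimension $g(d+1)-1>N-1$. The parametrization is polynomial, so its Jacobian has constant rank on a dense open set. By the constant rank theorem, the fibre through each point of that set has positive dimension. Since there are only finitely many relabellings, no such point is identifiable. ∎
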